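\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\D}{\mathrm{d}}

\title{A short proof of the limit law for the largest interpoint distance in an ellipsoid with several major axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the diameter of a sample of $n$ independent uniform points from a solid ellipsoid in $\R^d$ whose largest semi-axis equals $1$ and occurs $k\ge2$ times. Henze and Jammalamadaka proved that $n^{2/\alpha}(2-M_n)$, where $\alpha=d+(3-k)/2$, has a Weibull limit. We give a short, self-contained proof. After a linear map to the unit ball, the density of the difference of two sample points is a multiple of the volume of a spherical cap, and the two-point tail reduces to a beta integral. The same cap volume controls the dependence between pairs, and an elementary recursion replaces the Chen--Stein method. The parameter of the limit law, previously given as a multiple integral, is obtained in closed form.
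\end{abstract}

\section{Introduction and statement of the main result}

For independent and identically distributed points $X_1,X_2,\ldots$ in $\R^d$, write
\[
M_n=\max_{1\le i<j\le n}\|X_i-X_j\|,
\]
where $\|\cdot\|$ is the Euclidean norm. When the support is compact, $M_n$ increases to its diameter, and one asks for the order and the limit law of the remaining gap.

For unbounded supports, limit laws for $M_n$ go back to Matthews and Rukhin \cite{mr93}, who treated normal samples; see \cite{hekl96,jj15} for other spherically symmetric laws. Among bounded supports, Appel, Najim and Russo \cite{anr} studied planar regions, Mayer and Molchanov \cite{mm07} and Lao and Mayer \cite{lm08} the ball, and Schrempp \cite{sc16} ellipsoids with one major axis.

Ellipsoids with several major axes were settled by Henze \cite{he26} for $d=3$, and by Henze and Jammalamadaka \cite{hj26} in general. Their proof, the only one we know of, follows both points of a nearly diametral pair. It introduces local coordinates, expands the distance, localizes the pair, and passes to the limit in a rescaled multiple integral. A three-point estimate and the Chen--Stein theorem of \cite{agg} then give the limit law. Here we work with the \emph{difference} of the two points, whose density is known exactly, and this makes those steps unnecessary.

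Fix $2\le k\le d$, put $q=d-k$, and let $1>a_1\ge\cdots\ge a_q>0$. The points $X_i$ are taken to be uniform in
\[
E=\Bigl\{(u,z)\in\R^k\times\R^q:\ \|u\|^2+\sum_{j=1}^q z_j^2/a_j^2\le1\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Put
\begin{equation}\label{defK}
\alpha=q+\frac{k+3}{2},\qquad
K=\frac{2^d\,\Gamma(\frac d2+1)^2}{\sqrt\pi\,\Gamma(\frac k2)\,\Gamma(\alpha+1)}\prod_{j=1}^q\frac1{\sqrt{1-a_j^2}} .
\end{equation}
For every $t\ge0$,
\[
\lim_{n\to\infty}\PP\bigl(n^{2/\alpha}(2-M_n)\le t\bigr)=1-\exp\Bigl(-\frac K2\,t^\alpha\Bigr).
\]
Moreover, $K$ equals the constant $K_{\mathcal A}$ of \cite{hj26}, which is recalled in \eqref{defKA}.
\end{theorem}

This is Theorem~1.1 of \cite{hj26}, with its constant evaluated. Subsection~\ref{subsecball} reduces the geometry to the volume of a cap of the unit ball. Subsection~\ref{subsectail} reads off the two-point tail, and Subsection~\ref{subsecpoiss} passes from two points to $n$ points. The proof uses no result from the papers cited.

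Several ingredients have a history. The distance of two uniform points in a ball has a classical explicit law; see Hammersley \cite{ha50}. Kellerer \cite{ke84} derived distance distributions for spheroids by transforming those for the ball. Differences of sample points and spherical caps are central in \cite{mm07}, where it is also noted that the two-point tail for the ball follows from the classical law. Lemma~\ref{lempoisson} is a weak form of known Poisson approximations \cite{sb78,be84}, which were applied to diameters in \cite{lm08}. Its step-by-step proof is similar in spirit to Boppana and Spencer's proof of Janson's inequality \cite{bs89}. Our contribution is to show that these elementary tools suffice for Theorem~\ref{thm:main}.

\section{Proof of the main result}

\subsection{Reduction to the ball}\label{subsecball}

Let $\BB^m$ be the unit ball of $\R^m$. Its volume is $\kappa_m=\pi^{m/2}/\Gamma(\frac m2+1)$, and its boundary $\mathbb S^{m-1}$ has surface measure $\omega_m=m\kappa_m$. Put
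\[
A=\operatorname{diag}(a_1,\ldots,a_q),\qquad D=(I_q-A^2)^{1/2},\qquad T=\operatorname{diag}(I_k,A).
\]
(If $q=0$, read $a_1=0$ and $\det A=\det D=1$.) Then $E=T\BB^d$, so $X_i=TU_i$ with $U_1,U_2,\ldots$ independent and uniform in $\BB^d$. For $h=(v,w)\in\R^k\times\R^q$ we have
\begin{equation}\label{normT}
\|Th\|^2=\|h\|^2-\|Dw\|^2\le\|h\|^2 .
\end{equation}

For $0\le r\le1$, let $V(r)$ be the volume of the cap $\{u\in\BB^d:\langle u,e\rangle\ge\sqrt{1-r}\}$, where $e$ is any unit vector. Slicing orthogonally to $e$ and substituting $y=1-x^2$ gives
\begin{equation}\label{cap}
V(r)=\kappa_{d-1}\int_{\sqrt{1-r}}^1(1-x^2)^{\frac{d-1}2}\D x
=\frac{\kappa_{d-1}}2\int_0^r\frac{y^{\frac{d-1}2}}{\sqrt{1-y}}\,\D y
=\frac{\kappa_{d-1}}{d+1}\,r^{\frac{d+1}2}\bigl(1+O(r)\bigr)
\end{equation}
as $r\downarrow0$. The two quantities we need are
\[
p(\varepsilon)=\PP(\|X_1-X_2\|\ge2-\varepsilon),\qquad
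\rho(\varepsilon)=\sup_{x\in E}\PP(\|x-X_1\|\ge2-\varepsilon).
\]

\begin{lemma}[Caps]\label{lemcaps}
{\rm(a)} The vector $H=(U_1-U_2)/2$ has density $2^{d+1}\kappa_d^{-2}\,V(1-\|h\|^2)$, $h\in\BB^d$.

{\rm(b)} As $\varepsilon\downarrow0$, we have $\rho(\varepsilon)=O(\varepsilon^{(d+1)/2})$.
\end{lemma}

\begin{proof}
(a) By convolution, the density of $U_1-U_2$ at $2h$ is $\kappa_d^{-2}$ times the volume of the lens $\BB^d\cap(\BB^d+2h)$. The hyperplane midway between the two centres has distance $\|h\|$ from each, so it cuts the lens into two caps of volume $V(1-\|h\|^2)$. Passing from $U_1-U_2$ to $H$ gives the factor $2^d$.

(b) Let $\varepsilon<1/4$ and $x=Tu$ with $u\in\BB^d$. If $\|x-X_1\|\ge2-\varepsilon$, then \eqref{normT} gives
\[
4-4\varepsilon\le\|u-U_1\|^2\le2-2\langle u,U_1\rangle .
\]
Hence $u\ne0$ and $\langle U_1,-u/\|u\|\rangle\ge1-2\varepsilon\ge\sqrt{1-4\varepsilon}$. Thus $\rho(\varepsilon)\le V(4\varepsilon)/\kappa_d$, and \eqref{cap} applies.
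\end{proof}

\subsection{The two-point tail}\label{subsectail}

\begin{lemma}[Two-point tail]\label{lemtail}
As $\varepsilon\downarrow0$, we have $p(\varepsilon)\sim K\varepsilon^\alpha$.
\end{lemma}

\begin{proof}
Put $s=\varepsilon-\varepsilon^2/4$. Since $X_1-X_2=2TH$, we have $p(\varepsilon)=\PP(1-\|TH\|^2\le s)$. For $h=(v,w)\in\BB^d$ and $r=1-\|h\|^2$, the condition $1-\|Th\|^2\le s$ reads, by \eqref{normT},
\[
r+\|Dw\|^2\le s .
\]
This inequality and $r\ge0$ imply $r+\|w\|^2\le s/(1-a_1^2)$, which is less than $1$ for small $\varepsilon$. For fixed $w$, integrate over $v$ in polar coordinates, with $\|v\|^2=1-r-\|w\|^2$. Lemma~\ref{lemcaps}(a) yields the exact formula
\[
p(\varepsilon)=\frac{2^d\omega_k}{\kappa_d^2}\int_0^sV(r)\int_{\|Dw\|^2\le s-r}(1-r-\|w\|^2)^{\frac k2-1}\,\D w\,\D r .
\]
The inner integrand is $1+O(s)$ uniformly, and it is integrated over an ellipsoid of volume $\kappa_q(s-r)^{q/2}/\det D$. By \eqref{cap},
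\[
p(\varepsilon)\sim\frac{2^d\omega_k\kappa_{d-1}\kappa_q}{(d+1)\kappa_d^2\det D}\int_0^sr^{\frac{d+1}2}(s-r)^{\frac q2}\,\D r .
\]
As $\alpha=(d+q+3)/2$, the beta integral equals $s^\alpha\,\Gamma(\frac{d+3}2)\Gamma(\frac q2+1)/\Gamma(\alpha+1)$. Also $s\sim\varepsilon$. Inserting the values of $\kappa_{d-1}$ and $\kappa_q$, and then those of $\omega_k$ and $\kappa_d$, we obtain
\begin{equation}\label{Kalt}
\lim_{\varepsilon\downarrow0}\frac{p(\varepsilon)}{\varepsilon^\alpha}
=\frac{2^{d-1}\omega_k\,\pi^{(d+q-1)/2}}{\kappa_d^2\,\Gamma(\alpha+1)\det D}=K. \qedhere
\end{equation}
\end{proof}

The next lemma serves only to match our constant with the one in \cite{hj26}. There one sets
\[
G=\frac{s+s'}2+\frac{\tau^2}4-\frac14\|A(y-y')\|^2
\]
on the set $\mathcal A$ of all $(s,s',y,y',\tau)$ with $y,y'\in\R^q$, $s\ge\|y\|^2$, $s'\ge\|y'\|^2$ and $\tau\ge0$. If $\mu$ denotes the measure $\omega_{k-1}\tau^{k-2}\,\D s\,\D s'\,\D y\,\D y'\,\D\tau$ on $\mathcal A$, the definition is
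\begin{equation}\label{defKA}
K_{\mathcal A}=\Bigl(\frac{\det A}{2\operatorname{Vol}_d(E)}\Bigr)^2\omega_k\,\mu(G\le1)=\frac{\omega_k}{4\kappa_d^2}\,\mu(G\le1).
\end{equation}

\begin{lemma}[The constant]\label{lemconst}
We have $K_{\mathcal A}=K$.
\end{lemma}

\begin{proof}
Put $r=s-\|y\|^2\ge0$ and $r'=s'-\|y'\|^2\ge0$. By the parallelogram law,
\[
G=\frac{r+r'}2+\frac{\tau^2+\|y+y'\|^2+\|D(y-y')\|^2}4 .
\]
Scaling $r,r'$ by $t$ and $\tau,y,y'$ by $\sqrt t$ shows that $\mu(G\le t)=t^\alpha\mu(G\le1)$ for $t>0$. The map $(y,y')\mapsto(y+y',D(y-y'))$ has absolute determinant $2^q\det D$. Hence, evaluating exponential and Gaussian integrals,
\[
\Gamma(\alpha+1)\,\mu(G\le1)=\int e^{-G}\,\D\mu
=4\cdot(4\pi)^{\frac{k-1}2}\cdot\frac{(4\pi)^q}{2^q\det D}
=\frac{2^{d+1}\pi^{(d+q-1)/2}}{\det D}.
\]
Now compare \eqref{defKA} with \eqref{Kalt}.
\end{proof}

\subsection{Poisson approximation}\label{subsecpoiss}

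Only the probability that there is no nearly diametral pair is needed. It can be found by adding the points one at a time.

\begin{lemma}[No long pair]\label{lempoisson}
Let $X_1,X_2,\ldots$ be independent with any common law on $E$. Fix $\varepsilon>0$, and define $p=p(\varepsilon)$ and $\rho=\rho(\varepsilon)$ as above for this law. For $n\ge2$,
\[
\Bigl|\PP(M_n<2-\varepsilon)-e^{-\binom n2p}\Bigr|\le n^3p\rho .
\]
\end{lemma}

\begin{proof}
Call $\{i,j\}$ \emph{long} if $\|X_i-X_j\|\ge2-\varepsilon$. Let $Q_m$ be the probability that $\{1,\ldots,m\}$ contains no long pair, so that $Q_0=Q_1=1$. Conditioning shows that $p\le\rho$, and that two given pairs with exactly one common index are both long with probability at most $p\rho$.

For $m\ge1$, the difference $Q_m-Q_{m+1}$ is the probability of the event $F$ that $\{1,\ldots,m+1\}$ contains a long pair but $\{1,\ldots,m\}$ does not. For $i\le m$, let $F_i$ be the event that $\{i,m+1\}$ is long and $\{1,\ldots,m\}\setminus\{i\}$ contains no long pair. Then $F\subset\bigcup_iF_i$, and $\PP(F_i)=pQ_{m-1}$ by independence. Conversely, suppose that $F_i$ occurs and that none of the $2(m-1)$ other pairs in $\{1,\ldots,m+1\}$ containing $i$ or $m+1$ is long. Then $\{i,m+1\}$ is the only long pair in $\{1,\ldots,m+1\}$. These $m$ events are disjoint subsets of $F$, each of probability at least $pQ_{m-1}-2mp\rho$. Therefore
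\[
mpQ_{m-1}-2m^2p\rho\le Q_m-Q_{m+1}\le mpQ_{m-1}.
\]
The upper bound, with $m-1$ in place of $m$, gives $0\le Q_{m-1}-Q_m\le mp$ (trivially so if $m=1$). Consequently,
\[
-m^2p^2\le Q_{m+1}-(1-mp)Q_m\le2m^2p\rho .
\]
Since $0\le e^{-mp}-(1-mp)\le m^2p^2/2$ and $p\le\rho$, it follows that $|Q_{m+1}-e^{-mp}Q_m|\le2m^2p\rho$. Iterating from $Q_1=1$ gives
\[
\bigl|Q_n-e^{-\binom n2p}\bigr|\le2p\rho\sum_{m=1}^{n-1}m^2\le n^3p\rho. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $t=0$ is trivial, because $M_n<2$ almost surely. For $t>0$, take $\varepsilon=tn^{-2/\alpha}$. Lemma~\ref{lemtail} gives $n^2p(\varepsilon)\to Kt^\alpha$. Since $d+1-\alpha=(k-1)/2>0$, Lemma~\ref{lemcaps}(b) gives
\[
n\rho(\varepsilon)=O\bigl(n^{1-(d+1)/\alpha}\bigr)\to0 .
\]
The bound in Lemma~\ref{lempoisson} thus tends to zero, and $\PP(n^{2/\alpha}(2-M_n)>t)\to\exp(-Kt^\alpha/2)$. The equality $K=K_{\mathcal A}$ is Lemma~\ref{lemconst}.
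\end{proof}

\section{Remarks and open problems}

\begin{remark}
For $q=0$, formula \eqref{defK} gives
\[
\frac K2=\frac{2^d\,d\,\Gamma(\frac d2+1)}{\sqrt\pi\,(d+1)(d+3)\,\Gamma(\frac{d+1}2)},
\]
the constant found for the ball in \cite{mm07}. For $d=3$, $k=2$ and $a_1=a$, it evaluates the five-fold integral in the $4/7$-law of \cite{he26}:
\[
\PP\bigl(n^{4/7}(2-M_n)>t\bigr)\to\exp\Bigl(-\frac{12\,t^{7/2}}{35\sqrt{1-a^2}}\Bigr),\qquad t\ge0.
\]
\end{remark}

\begin{remark}
Lemmas~\ref{lemcaps}, \ref{lemtail} and~\ref{lempoisson} also hold for $k=1$ and $d\ge2$. In that case, however, $\alpha=d+1$, and our bound on $n\rho(\varepsilon)$ no longer tends to zero. The argument therefore does not cover the ellipsoids of \cite{sc16}.
\end{remark}

\begin{remark}
Section~3 of \cite{hj26} conjectures that $\alpha$ is unchanged for densities on $E$ that are continuous and positive near $S=\mathbb S^{k-1}\times\{0\}$. This follows with little extra work. Let $k\ge2$, and let the $X_i$ have a density $g$ with respect to the uniform law on $E$, where $g:E\to[0,\infty)$ is continuous at each point of $S$. Put $\gamma=\BE[g(\xi)g(-\xi)]$ with $\xi$ uniform on $S$, and suppose that $\gamma>0$. \emph{Then the limit relation of Theorem~\ref{thm:main} holds with $\gamma K$ in place of $K$.}

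To prove this, note that the compact sets $L_\varepsilon=\{(x,y)\in E^2:\|x-y\|\ge2-\varepsilon\}$ decrease to $L_0=\{(x,-x):x\in S\}$. For small $\varepsilon$, the values $g(x)$ and $g(y)$ are therefore bounded on $L_\varepsilon$, so Lemma~\ref{lemcaps}(b) remains true. The probability $p(\varepsilon)$ is multiplied by $\int g(x)g(y)\,\D\nu_\varepsilon$, where $\nu_\varepsilon$ is the uniform law on $L_\varepsilon$. Every weak limit point of $\nu_\varepsilon$ as $\varepsilon\downarrow0$ is carried by $L_0$ and is invariant under rotations of $\R^k$ acting on both points. It is thus the law of $(\xi,-\xi)$. By compactness, $\nu_\varepsilon$ converges weakly to this law, and so the integral tends to $\gamma$. Lemma~\ref{lempoisson} now applies as before.
\end{remark}

The question in \cite{hj26} about more general convex bodies is not answered here. For a body $C$, the density of $X_1-X_2$ at $z$ is still proportional to the volume of $C\cap(C+z)$. This volume is in general not explicit, and one would need its asymptotics as $\|z\|$ approaches the diameter of $C$.

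\end{document}
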